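# Geometric limits of specifiability for translating robots in planar and nested grid worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakçak, Shell, and O'Kane state that, for finite robot systems, an LTL task over states or information states can be rewritten in LTL over actions and observations whenever these determine success. We show that this fails in a room of four cells. We then ask where it holds, for robots that wait or take deterministic unit steps along the axes and are stopped by walls. In the plane, rewriting is possible for every sensor and initial set exactly when the room has no holes and all its cells lie on shortest paths between two fixed cells. In any dimension, for rooms whose consecutive cross-sections are nested, it is possible exactly when the room is the graph of ideals of a poset of order dimension at most two. In every other planar or nested room, a sensorless robot has no action formula for revisiting a goal forever, whatever the known start and the goal. An eight-cell example shows that nestedness cannot be dropped in three dimensions.

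## I. Introduction

A designer usually describes a task by where the robot should be. The robot has only a record of what it did and sensed. Sakçak, Shell, and O'Kane [1] made this choice of vocabulary, the *grounding* of a specification, an object of study. Their Lemma 5 and Corollary 2 say that a formula of linear temporal logic (LTL) over states or information states can be regrounded in that record, provided the record determines success.

```
  a b o      s o . .      s . . t      o o . o o
  . o .      o o . .      o . . o      o o . o o
             o o o o      o o o o      o o o o o
             o o o t                   o o o o o
   (A)         (B)          (C)           (D)
```
*Fig. 1. Four rooms, with dots marking walls. Regrounding always succeeds in (B) and (C), which have ends s and t. It can fail in (A) and (D).*

Figure 1(A) shows a difficulty. A sensorless robot starts at $a$ and obeys compass commands, staying put when a wall is in the way. The word $\mathsf{SEENW}$ takes $a$ to $b$ and $b$ to $a$. After many repetitions, the robot's position depends on the parity of their number. The commands determine that parity, but LTL cannot express it. So the two statements need a hypothesis, and the shape of the room matters.

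This paper finds the exact hypothesis for translating grid robots, in all planar rooms and in all rooms with nested cross-sections. The second class includes every connected union of integer boxes, in any dimension, traversed in steps of length $1/m$ with $m\ge2$. There are two obstructions. The room must be the graph of a distributive lattice, and the poset underlying that lattice must have order dimension at most two. If either condition fails, then even the patrolling task of [1, Example 5] has no action formula for a sensorless robot, wherever the start and goal are placed.

After related work (§II) and definitions (§III), we reduce the question to the existence of periodic motions (§IV) and find the rooms that have them (§V). The theorem is assembled in §VI, and §VII concludes.

## II. Related work

The model and the question come from [1]. That LTL can determine a property without being able to define it is known as the failure of the Beth property [14]. Counter-free automata characterize LTL [7], and deciding counter-freeness of a general deterministic automaton is PSPACE-complete [6]. Cadilhac, Carton, and Paperman [5] decide whether a given finite-word transducer preserves star-free languages under inverse image. These criteria concern arbitrary machines and do not describe which environments satisfy them.

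Our motion model appears in work on sensorless plans [18] and on uniformly commanded particles, where the main problem is gathering [4]; see also [9] for maximal moves. Obstacles can be designed to permute such particles [3]. Liu et al. [13] use algebraic automata theory to study transformers, with interval and box-shaped grid worlds as examples. We know of no earlier characterization of the grid worlds that are counter-free.

Several tools are borrowed. The invariant order of Lemma 4 is Trahtman's [19], and the pursuit argument there is from [4]. We recognize distributive lattices with a theorem of Felsner and Knauer [10]. Lemma 1 is essentially known from the theory of median graphs [2]. Lemma 8 adapts the counting of sign changes used for tridiagonal cooperative systems [15, 16], and Lemma 10 realizes Gallai's forcing relation [11] by robot motions.

## III. Preliminaries

### A. Rooms and robots

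**Definition 1 (Room).** Join two points of $\mathbb Z^d$ by an edge when they are at distance one. A *room* is a finite, nonempty, connected set $P\subset\mathbb Z^d$ of *cells*. The actions are $U=\{0,\pm e_1,\dots,\pm e_d\}$. We put $x\cdot u=x+u$ if $x+u\in P$. Otherwise $x$ is *blocked* and $x\cdot u=x$. Words act from left to right, and $\operatorname{dist}$ denotes distance in the graph of $P$.

A *robot in $P$* is a robot transition system in the sense of [1] with these states and transitions. It may have any nonempty initial set $X_0$, any finite observation set $Y$, and any sensor $h$ assigning a nonempty set $h(x,u,x')\subseteq Y$ to each transition.

**Definition 2 (Planar and nested).** A room is *planar* if $d\le 2$. Its cross-section $P_{i,c}$ is the set $\{x\in P:x_i=c\}$ with coordinate $i$ deleted. The room is *nested* if, for all $i$ and $c$, one of $P_{i,c}$ and $P_{i,c+1}$ contains the other.

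**Example 1.** Let $W\subset\mathbb R^d$ be a connected finite union of closed axis-parallel boxes with integer corners, possibly degenerate. For each integer $m\ge2$, the room $\{z\in\mathbb Z^d:z/m\in W\}$ is nested. Indeed, one of $c/m$ and $(c+1)/m$ is not an integer, and any side of a box that contains this number contains the other too.

**Definition 3 (Counter).** A *counter* consists of a cell $x$ and a word $w$ with $x\cdot w\ne x$ and $x\cdot w^m=x$ for some $m\ge2$. A room without one is *counter-free*.

### B. Corridors

An *ideal* of a finite poset $Q$ is a downward-closed subset. We write ${\downarrow}p=\{r:r\le p\}$ and ${\uparrow}p=\{r:r\ge p\}$. The *order dimension* of $Q$ is the least number of linear orders whose intersection is $Q$.

**Definition 4 (Corridor).** A room is a *corridor over $Q$* if its cells can be identified with the ideals of $Q$ so that two cells are adjacent exactly when their ideals differ in one element.

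Every 4-cycle in $\mathbb Z^d$ is a unit square. Colouring directed edges by their vectors, [10, Theorem 5] and Birkhoff's representation theorem give the following test.

> **(FK)** Suppose the edges of $P$ are directed acyclically. Suppose also that any two edges leaving the same cell, or entering the same cell, lie in a unit square of $P$ whose opposite sides point the same way. Then $P$ is a corridor.

A planar room has *no holes* if every bounded face of its graph is a unit square. Cells $s,t$ are *ends* if every cell lies on a shortest path from $s$ to $t$.

**Lemma 1.** *A planar room is a corridor if and only if it has no holes and has a pair of ends. Its poset then has order dimension at most two.*

*Proof.* In a corridor, $\varnothing$ and $Q$ are ends. At a largest ideal on a closed walk, the walk either backtracks or can be pushed down across a 4-cycle. So unit squares generate the cycle space. Its dimension is the number of bounded faces, so every bounded face is a unit square.

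An antichain of size three would give a 3-cube in the graph, which is impossible in $\mathbb Z^2$. Thus $Q$ has width at most two, and order dimension never exceeds width [20].

Conversely, a room with no holes is a squaregraph, so any three cells have a *median*: a cell lying on a shortest path between each two of them [2]. Direct every edge away from $s$, and hence toward $t$. If edges from $y$ and $z$ enter $x$, then the median of $y,z,s$ is a common neighbour of $y,z$ that is closer to $s$. This gives the square required by (FK). For two leaving edges, use $t$. ∎

## IV. Tasks and specifications

We recall the definitions of [1]. A *trace* is a sequence $(x_1,u_1,y_1,x_2,\dots)$ with $x_1\in X_0$, $x_{k+1}=x_k\cdot u_k$, and $y_k\in h(x_k,u_k,x_{k+1})$. Its *I-states* are $\iota_0=X_0$ and
$$\iota_k=\{x\cdot u_k:\ x\in\iota_{k-1},\ y_k\in h(x,u_k,x\cdot u_k)\}.$$
A *task* is a set of traces. It is *action/observation-posable* if membership depends only on $(u_k,y_k)_{k\ge1}$. A *state*, *I-state*, or *action/observation formula* is an LTL formula evaluated on $(x_k)_{k\ge1}$, $(\iota_k)_{k\ge1}$, or $(u_k,y_k)_{k\ge1}$, respectively. It specifies the set of traces that satisfy it.

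**Definition 5 (Regrounding).** A robot *admits regrounding* if both of the following hold.

- **(R1)** Every action/observation-posable task with a state formula has an action/observation formula.
- **(R2)** Every task with an I-state formula has an action/observation formula.

These are the conclusions of Lemma 5 and Corollary 2 of [1].

We use two facts about languages $L$ of infinite words [7].

- $L$ is LTL-definable if and only if some *counter-free* Büchi automaton accepts it. This means that whenever $w^m$, with $m\ge1$, labels a loop at a state, so does $w$.
- If $L$ is LTL-definable, then for finite words $u,w$ and ultimately periodic $z$, membership of $uw^nz$ in $L$ is eventually constant in $n$.

The next lemma is the product argument sketched in [1], with the hypothesis it needs.

**Lemma 2.** *Every robot in a counter-free room admits regrounding.*

*Proof.* A letter $(u,y)$ acts as the partial map sending $x$ to $x\cdot u$ when $y\in h(x,u,x\cdot u)$. The partial map $g_w$ of a word $w$ is a restriction of the map of its action word. Every orbit of the latter reaches a fixed point within $n-1$ steps, where $n=|P|$. Hence
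$$g_w^{\,n}=g_w^{\,n+1}.\tag{1}$$

For (R1), let $M$ be the machine that runs these maps on cells, starts anywhere in $X_0$, and outputs the source of each transition. For (R2), let $M$ run them on nonempty sets of cells, start at $X_0$, and output the target. In both cases, if $q\cdot w^m=q$, then (1) gives $q=q\cdot w^{mn}=q\cdot w^{mn+1}=q\cdot w$.

Feed the output of $M$ to a counter-free Büchi automaton $\mathcal A$ for the given formula. Suppose $w^m$ labels a loop at a state $(q,p)$ of the product. Then $w$ labels a loop of $M$ at $q$, with some output $z$, and $z^m$ labels a loop of $\mathcal A$ at $p$. So does $z$, and therefore $w$ labels a loop at $(q,p)$.

The product is thus counter-free, and it accepts exactly the action/observation sequences of the task's traces. The task is action/observation-posable, automatically so in (R2). An LTL formula for this language therefore specifies it. ∎

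**Definition 6 (Blind patrol).** Given cells $x_0$ and $g$, take the robot with $X_0=\{x_0\}$ and a single observation. Its *blind patrol* task is to visit $g$ infinitely often.

The formula $\Box\Diamond g$ specifies this task both over states and over I-states, and the actions determine success.

**Lemma 3.** *If a room has a counter, then no blind patrol in it has an action/observation formula.*

*Proof.* For any cells $a\ne b$, some word sends exactly one of them to $g$. To see this, suppose $\operatorname{dist}(a,g)\le\operatorname{dist}(b,g)$ and let $v$ spell a shortest path from $a$ to $g$. If also $b\cdot v=g$, then $b$ is never blocked. Both cells then have the same displacement, which forces $a=b$.

Let $x,w,m$ be as in Definition 3. Choose $u$ with $x_0\cdot u=x$, and choose $v$ sending exactly one of $x$ and $x\cdot w$ to $g$. For every $n$, exactly one of
$$u\,w^{mn}\,v\,0^\omega\qquad\text{and}\qquad u\,w^{mn+1}\,v\,0^\omega$$
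accomplishes the task. This contradicts the second fact above. ∎

In particular, Figure 1(A) has a task with state and I-state formulae but no action/observation formula. The table in [1, §VI] excludes this combination.

**Example 2 (Modular counting is no remedy).** Take the row $\{(i,0):|i|\le k\}$ with one alcove $(0,-1)$. For $0\le i,j\le k$, the word $\mathsf W^i\mathsf S\mathsf E^i\mathsf W^j\mathsf N\mathsf E^j$ sends $(i,0)$ to $(j,0)$ and fixes every other $(l,0)$ with $0\le l\le k$. Using $(0,0)$ as a spare place, these words realize every permutation of $(1,0),\dots,(k,0)$.

By connectivity and the first paragraph of the last proof, the room is the minimal automaton of the finite words leading from $x_0$ to $g$. For $k\ge5$, the syntactic monoid of that language therefore contains a nonsolvable group. Even first-order logic with order and modular counting quantifiers cannot define such a language [17].

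## V. Counters

It remains to find the counter-free rooms. Throughout this section, we picture two copies of the robot receiving the same commands.

### A. Counter-free planar or nested rooms are corridors

A partial order $\sqsubseteq$ on $P$ is *invariant* if $a\sqsubseteq b$ implies $a\cdot u\sqsubseteq b\cdot u$ for every action $u$.

**Lemma 4.** *A counter-free room with at least two cells has an invariant order in which some two adjacent cells are comparable.*

*Proof.* The actions define a digraph on ordered pairs of distinct cells. Let $S$ be a strongly connected component with no outgoing arc. Every word sends a pair in $S$ either into $S$ or to a single cell. So the reflexive transitive closure $\sqsubseteq$ of $S$ is invariant.

If it is not antisymmetric, take a shortest cycle $a_1,\dots,a_m$ with $(a_i,a_{i+1})\in S$, indices taken modulo $m$. By minimality, a word that merges two consecutive members merges them all. Choose $w$ sending $(a_1,a_2)$ to $(a_2,a_3)$. If $w^k$ merges no consecutive members, then
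$$a_1\cdot w^{k+1}=a_2\cdot w^k\ne a_3\cdot w^k=a_2\cdot w^{k+1},$$
so neither does $w^{k+1}$. Thus $a_1\cdot w^k\ne a_1\cdot w^{k+1}$ for all $k$, and this orbit ends in a counter. Hence $\sqsubseteq$ is a partial order.

Now take $a\sqsubset b$ and repeatedly apply the word of a shortest path from $a$ to $b$. Each application either translates the pair by $b-a$, or blocks the second robot and brings the two closer than they started. Translation cannot continue forever. By induction on distance, some word merges the pair. Just before they first coincide, the robots are adjacent and comparable. ∎

**Lemma 5.** *Let $s$ be minimal in an invariant order, and put $H(x)=\operatorname{dist}(s,x)$. If $a\sqsubseteq b$, then $H(b)-H(a)\ge\|a-b\|_1$.*

*Proof.* Let $v$ spell a shortest path from $b$ to $s$. Then $a\cdot v\sqsubseteq s$, so $a\cdot v=s$. If $a$ is blocked $k$ times on the way, then $H(a)\le H(b)-k$. The blocked steps sum to $a-b$, so $k\ge\|a-b\|_1$. ∎

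**Definition 7 (Flow).** A *flow* is a nonempty set $\Phi$ of directed edges of $P$ with no directed cycle, not even of length two, that obeys the following rules. Let $e\in\Phi$, and let $e'$ be another edge meeting it.

1. If $e$ and $e'$ lie in a unit square of $P$, then the side opposite $e$, directed like $e$, is in $\Phi$.
2. Otherwise $e'$, directed so as to form a directed path with $e$, is in $\Phi$.

**Lemma 6.** *A counter-free room with at least two cells has a flow if it is planar or nested.*

*Proof.* Take the order of Lemma 4. In both constructions below, reversing the order reverses $\Phi$, so it suffices to check the rules at the tail of an edge. Thus let $(x,y)\in\Phi$ with $y=x+\alpha$, and let $z=x+\beta\in P$ with $\beta\ne\alpha$. We need $(z,z+\alpha)\in\Phi$ if $\beta\perp\alpha$ and $z+\alpha\in P$. Otherwise we need $(z,x)\in\Phi$.

When $x\sqsubset y$, applying $\beta$ gives
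$$\begin{cases}z\sqsubset x&\text{if }\beta=-\alpha,\\ z\sqsubset z+\alpha&\text{if }\beta\perp\alpha\text{ and }z+\alpha\in P,\\ z\sqsubset y&\text{if }\beta\perp\alpha\text{ and }z+\alpha\notin P.\end{cases}\tag{2}$$

*Nested rooms.* Let $\Phi$ consist of the edges $(x,y)$ with $x\sqsubset y$. It is nonempty and acyclic, and only the third case of (2) needs attention. There $y\in P$ but $y+\beta\notin P$. So, among the cross-sections perpendicular to $\beta$, the one through $z$ is contained in the one through $x$.

Let $k\ge0$ be largest with $z,z-\alpha,\dots,z-k\alpha\in P$. Then $x,x-\alpha,\dots,x-k\alpha\in P$ too. The word $(-\alpha)^{k+1}\alpha^k$ sends $(z,y)$ to $(z,x)$, so $z\sqsubset x$.

*Planar rooms.* Call two cells *close* if they are adjacent, or are diagonal neighbours with a common neighbour in $P$. Let $\Phi$ consist of the directed edges on shortest paths from $a$ to $b$, over all close pairs $a\sqsubset b$. By Lemma 5, $H$ increases along each such edge, so $\Phi$ is acyclic. If $x\sqsubset y$, all three cases of (2) give what we need.

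Suppose instead that $x\not\sqsubset y$. Then $x\sqsubset b$ for some cell $b=y+\gamma$ with $\gamma\perp\alpha$. This is immediate if $(x,y)$ is the first edge of its path. If it is the second, apply $\gamma$ to the pair $x-\gamma\sqsubset y$.

Choose coordinates with $x=(0,0)$, $y=(1,0)$, and $b=(1,1)$. Applying $\mathsf S$ gives $x\cdot\mathsf S\sqsubseteq y$. Hence $c=(0,-1)$ is a cell and $c\sqsubset y$. The close pair $x\sqsubset b$ settles the case $z=(0,1)$, and the close pair $c\sqsubset y$ settles $z=c$. For $z=(-1,0)$ there are three possibilities.

- If $(0,1)\in P$, applying $\mathsf W$ to $x\sqsubset b$ gives the close pair $z\sqsubset(0,1)$. So $(z,x)\in\Phi$.
- If $(0,1)\notin P$ and $(-1,-1)\in P$, applying $\mathsf{WN}$ to $c\sqsubset y$ gives $z\sqsubset x$.
- If neither is in $P$, applying $\mathsf{WW}$ to $c\sqsubset y$ gives $c\sqsubset z$, and applying $\mathsf W$ to $x\sqsubset b$ gives $z\sqsubset b$. Lemma 5 yields $H(b)-H(c)\ge2+3$. This is impossible, because $\operatorname{dist}(c,b)=3$. ∎

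**Lemma 7.** *A counter-free room that is planar or nested is a corridor.*

*Proof.* We use induction on $|P|$. A single cell is a corridor over the empty poset. Otherwise take a flow. If it directs every edge, (FK) applies.

If not, call its edges red and the others blue. By Definition 7, a red and a blue edge that meet lie in a unit square whose opposite sides have equal colours. So consecutive steps of different colours can be exchanged. Moreover, a red walk and a blue walk from one cell span a whole grid of such squares.

Assume $0\in P$, and let $P_1$ and $P_2$ be the cells reached from $0$ by red and by blue walks. It follows that $P=P_1+P_2$ and that each summand has at least two cells. No red edge of $P_1$ is parallel to a blue edge of $P_2$, since a grid containing both would give some edge both colours. Thus $P_1$ and $P_2$ use disjoint sets of axes, and $P=P_1\times P_2$.

Each factor is a smaller counter-free room that is planar or nested. So the factors are corridors over posets $Q_1$ and $Q_2$, and $P$ is a corridor over their disjoint union. ∎

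### B. Counters in corridors

Now let $P\subset\mathbb Z^d$ be any corridor over $Q$. It need not be planar or nested.

All edges that add a given element $p$ are linked by 4-cycles: remove the elements not below $p$ one at a time. They therefore have a common vector $\lambda(p)$, the *label* of $p$. Incomparable elements span a 4-cycle and so have perpendicular labels. Equivalently, *elements with parallel labels are comparable*. A nonzero action $\alpha$ adds an element with label $\alpha$, or removes one with label $-\alpha$, if the result is an ideal. At most one such change is possible, and if there is none the robot is blocked.

For a pair of ideals $(I,J)$, call the elements of $I\setminus J$ *positive tokens* and those of $J\setminus I$ *negative tokens*. Tokens of opposite signs are incomparable.

**Lemma 8.** *If $Q$ has order dimension at most two, then $P$ is counter-free.*

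*Proof.* Let $Q$ be the intersection of linear orders $\prec_1$ and $\prec_2$. If $p<q$ and $r$ is incomparable with both, then $r$ is not between them in $\prec_1$. Otherwise $q\prec_2r\prec_2p$, contradicting $p<q$.

List the signs of the tokens of $(I,J)$ in the order $\prec_1$, and shorten each run of equal signs to one sign. Call the result $\sigma(I,J)$. We claim that if an action $\alpha$ sends $(I,J)$ to $(I',J')$, then $\sigma(I',J')$ is a subsequence of $\sigma(I,J)$.

Give each token $p$ of $(I',J')$ a *parent*: a token of $(I,J)$ that has the same sign and is comparable with $p$. If $p$ was already a token of that sign, it is its own parent. Otherwise call $p$ *fresh*, and suppose by symmetry that it is positive. There are two cases.

- $I$ gained $p$ and $J$ could not. Then some $q<p$ lies in $I\setminus J$.
- $J$ lost $p$ and $I$ could not. Then some $q>p$ lies in $I\setminus J$.

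In each case take $q$ as the parent.

Fresh tokens have labels $\pm\alpha$. They are therefore pairwise comparable, and so all have the same sign. Given tokens $p,r$ of $(I',J')$ with opposite signs, we may thus assume that $r$ is its own parent. Then $r$ is incomparable with both $p$ and its parent, so it lies on the same side of both in $\prec_1$. Taking parents therefore sends an increasing sequence of tokens with alternating signs to another with the same signs. This proves the claim.

Suppose $I_k=I_0\cdot w^k$ is periodic with $I_0\ne I_1$. By the claim, the nonempty word $\sigma(I_k,I_{k+1})$ is independent of $k$. Its first sign says which of $I_k$ and $I_{k+1}$ has the lexicographically larger indicator vector. So $(I_k)$ is strictly monotone in a linear order, contradicting periodicity. ∎

For the converse, we steer tokens through $Q$. Say that $(I,J)$ *marks* $(p,q)$ if $p$ is a positive token, $q$ is a negative token, and no two tokens have opposite labels.

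**Lemma 9.** *Suppose $(I,J)$ marks $(p,q)$, and let $D$ be an ideal containing neither $p$ nor $q$. Some word leads to a pair that marks $(p,q)$ and whose ideals both contain $D$.*

*Proof.* Choose $r$ minimal in $D\setminus(I\cap J)$ and apply $\lambda(r)$. If neither ideal contains $r$, both gain it and the tokens are unchanged.

Otherwise suppose, by symmetry, that $r\in I\setminus J$. Then $J$ gains $r$. If $I$ lost an element $r'$, it would be maximal in $I$ and have label $-\lambda(r)$. Then $r'>r$, so $r'$ would be a token with label opposite to that of $r$, which is excluded. If $I$ gains an element $r'$, then $\lambda(r')=\lambda(r)$ and $r'>r$. So $r'\notin J$, and in particular $r'\ne q$.

Thus the token $r$ either disappears or is replaced by one with the same label. The pair still marks $(p,q)$, and $I\cap J$ has gained $r$. Repeat until it contains $D$. ∎

**Lemma 10.** *If $Q$ has order dimension at least three, then some word exchanges two cells of $P$.*

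*Proof.* A *forcing step* changes an ordered incomparable pair into another by replacing one entry with an element comparable to that entry. A poset has order dimension at most two exactly when its incomparability graph is transitively orientable [8]. This holds exactly when no sequence of forcing steps takes a pair to its reversal [11], [12, Ch. 5]. So here some pair can be forced to its reversal.

*Motions realize forcing steps.* Suppose $(I,J)$ marks $(p,q)$. Every forcing step splits into steps along cover relations. We may exchange the robots, or pass to complementary ideals in the dual poset. It thus suffices to reach a pair marking $(p',q)$, where $p'$ covers $p$ and is incomparable with $q$.

The set $D={\downarrow}p'\setminus\{p,p'\}$ is an ideal omitting $p$ and $q$. By Lemma 9, we may assume $D\subseteq I\cap J$. Since $p\notin J$, also $p'\notin J$, so we are done if $p'\in I$. Otherwise apply $\beta=\lambda(p')$, which adds $p'$ to $I$.

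If $\lambda(p)=\beta$, then $J$ gains $p$. The token $p'$ replaces $p$ with the same label, as required. The case $\lambda(p)=-\beta$ cannot occur, since $D$ and ${\downarrow}p'$ would be the same cell.

Suppose, then, that $\lambda(p)\perp\beta$. Every element with label $\pm\beta$ lies in $D$ or in ${\uparrow}p'$. So none of them was a token, and $J$ can gain none of them. If $J$ lost such an element $r$, then $r$ would be maximal in $D$ with label $-\beta$. The cells $D\setminus\{r\}$ and ${\downarrow}p'$ would differ by the unit vector
$$\lambda(r)+\lambda(p)+\lambda(p')=\lambda(p).$$
They would be adjacent although their ideals differ in three elements, contrary to Definition 4. Hence $J$ is blocked, and the new pair marks $(p',q)$.

*The exchange.* Take a pair $(p,q)$ that can be forced to its reversal. Forcing steps are reversible and treat both entries alike, so they preserve this property. Raise $p$ and $q$ by forcing steps until neither can be raised. Then $p$ and $q$ have the same strict upper bounds.

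Put $D=Q\setminus({\uparrow}p\cup{\uparrow}q)$. The pair of ideals $(D\cup\{p\},D\cup\{q\})$ marks $(p,q)$. Steer it to a pair marking $(q,p)$, and then apply Lemma 9 with $D$. The only ideal containing $D$ and $q$ but not $p$ is $D\cup\{q\}$, and symmetrically for $p$. So the final pair is $(D\cup\{q\},D\cup\{p\})$. ∎

**Example 3 (A corridor with a counter).** From $\{0,1,2\}^3$, remove the three rows of cells given by $(x_i,x_{i+1})=(0,2)$, indices taken modulo 3. The remaining 18 cells form a corridor over the poset with relations $a_i<b_i$ and $a_i<b_{i+1}$. Coordinate $x_i$ counts the members of $\{a_i,b_i\}$ in the ideal. This poset is the six-element crown, of order dimension three [20], so the room has a counter. Restoring any one row turns the crown into a fence, of order dimension two, and all counters disappear.

**Example 4 (Nestedness cannot be dropped).** Consider the eight-cell room
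$$P=\{x\in\mathbb Z^3:\ x_2,x_3\in\{0,1\},\ 0\le x_2+x_3-x_1\le1\}.$$
Its graph is a hexagon with two pendant edges. It is not a corridor, because in a corridor every cell of degree three lies on a 4-cycle.

Yet it is counter-free. The map $n(x)=(1-x_2,\ x_2+x_3-x_1,\ 1-x_3)$ is a bijection onto $\{0,1\}^3$. The actions $\pm e_1$ overwrite the middle bit. The actions $\pm e_2$ sort the first two bits, and $\pm e_3$ sort the last two, in one order or the other. For cells $a,b$, each action either shortens the list of nonzero entries of $n(a)-n(b)$ or leaves that list unchanged. The last paragraph of the proof of Lemma 8 now applies.

## VI. Punchline: The geometry of regrounding

**Theorem 1.** *Let $P$ be a room that is planar, nested, or a corridor. The following are equivalent.*

1. *$P$ is a corridor over a poset of order dimension at most two.*
2. *$P$ is counter-free.*
3. *Every robot in $P$, with any sensor and initial set, admits regrounding.*
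4. *At least one blind patrol in $P$ has an action/observation formula.*

*For planar $P$, they are also equivalent to:*

5. *$P$ has no holes and has a pair of ends.*

*Proof.* Lemma 8 gives 1 ⇒ 2, and Lemmas 7 and 10 give 2 ⇒ 1. Lemma 2 gives 2 ⇒ 3. Either of (R1) and (R2) gives 3 ⇒ 4, and Lemma 3 gives 4 ⇒ 2. Lemma 1 gives 1 ⇔ 5. ∎

The table collects the cases. In each row marked "No", every blind patrol is a counterexample.

| Room | Every robot admits regrounding | Details |
|---|---|---|
| Planar, no holes, with ends | Yes | Lemmas 1, 2, 8 |
| Any other planar room | No | Lemmas 1, 3, 7 |
| Corridor, order dimension at most 2 | Yes | Lemmas 2, 8 |
| Corridor, order dimension at least 3 | No | Lemmas 3, 10 |
| Nested, not a corridor | No | Lemmas 3, 7 |
| Not planar, not nested, not a corridor | Can hold; not classified here | Example 4 |

**Remark 1.** Condition 1 can be tested in polynomial time. Try each cell as the empty ideal, direct the edges away from it, and check (FK). If this succeeds, $Q$ consists of the cells with exactly one entering edge, ordered by reachability. Then test its incomparability graph for transitive orientability [12].

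**Remark 2.** A suitable sensor restores regrounding in every room. If the sensor reports whether each move was blocked, then every $g_w$ in Lemma 2 is a partial translation, so (1) holds. For a robot with a known start, this sensor reveals nothing that the actions do not already determine. It nevertheless changes which tasks can be specified.

## VII. Conclusion and Outlook

For translating robots in planar or nested rooms, the regrounding results of [1] hold for all sensors and initial sets precisely in corridors over posets of order dimension at most two. This includes the straight corridor used as an example in [1], and it excludes the same corridor with one alcove beside an interior cell.

Two cases remain open. The first is rooms that are neither planar nor nested, where Example 4 shows that counter-free rooms can have loops and junctions. The second is robots with imperfect actuation, where copies that receive the same command need no longer take the same step.
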